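# Instance-Normalizing Every Layer while Retaining Expressivity on Generic Standardized Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance Normalization (IN) fixes the mean and variance of every channel of every image. Labatie et al. identified this as a failure mode and argued that it excludes useful network mappings. We determine how far this argument extends for convolutional ReLU networks with periodic boundary conditions and unrestricted weights.

Take any finite dataset without constant images, one-pixel stripes or one-pixel checkerboards. A network with IN in every layer can approximate, to any accuracy, any batch-normalized network applied to the brightness- and contrast-standardized input. Depth $L$ and width $C$ become depth $2L+O(1)$ and width $O(C)$, independently of the resolution, the dataset and the accuracy. Neither restriction on the input can be dropped. Layer- and group-normalized networks can also be simulated, with a logarithmic factor in depth.

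The converse fails. We give a per-pixel task that an IN network of depth $2$ and width $8m$ solves exactly. With $G\le m$ groups and any width $C$ above a quadratic threshold in $m$, the least possible depth is $\Theta\big(1+\sqrt{m/(G\log C)}\big)$.

## 1 Introduction

Batch Normalization (BN) [2] has three standard batch-independent replacements: Layer Normalization (LN) [3], Group Normalization (GN) [4] and Instance Normalization (IN) [5]. Labatie, Masters, Eaton-Rosen and Luschi [1] explain their weaker performance by two failure modes. LN lets channels collapse to constants, while IN avoids the collapse but alters expressivity. The second failure mode is their reason for building Proxy Normalization (PN) on top of LN, or of GN with few groups.

Their results on IN concern individual pre-activations. Can these be strengthened into a lower bound on what a whole IN network computes? Our contributions are the following:

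- (i) On standardized images outside an explicit degenerate family, IN networks approximate BN networks with constant overhead. No lower bound on size beyond a constant factor is possible there (Theorem 1).
- (ii) Standardization is unavoidable, and on the degenerate family the overhead is exponential (Theorem 2).
- (iii) At fixed depth, LN and GN with a fixed number of groups can need exponential width to approximate a two-layer IN network. We find the trade-off between depth, width and number of groups up to a constant factor in depth (Theorem 3).

These are statements about representation with unrestricted weights. They make no claim about training.

## 2 Instance Normalization's known properties

**Constraints on instance statistics.** Under IN, the instance mean and variance of each pre-activation channel are the same for all inputs [1, Theorem 2]. Pre-activations therefore cannot approximate the identity when the inputs have different instance means [1, Proposition 5]. Nor can a pre-activation channel vanish on images that lack a concept and fire locally on images that contain it. Huang et al. [6] count such constraints, two per group and image, and associate a larger count with a lower representational capacity.

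*We show that on non-degenerate images, only the brightness and contrast of the input are lost irrecoverably.*

**Dominant signals.** Karras et al. [7] hypothesized that a generator passes signal strength through IN by creating a spike that dominates the statistics. We also use a dominant signal to control the denominator.

*This does not restore the subtracted mean, which determines where each ReLU switches. Restoring it is the main step of our construction.*

**Nonlinearity and communication.** Ni et al. [8] showed that LN is itself a useful nonlinearity in fully connected networks. Pfrommer et al. [9] showed experimentally that normalization lets distant positions communicate, and that the effect grows with the number of groups. Tian [10] studies this source of context in sequence labeling.

*We prove matching upper and lower bounds for this communication on an explicit task.* To our knowledge, neither these bounds nor a constant-overhead simulation by IN networks was known. Table 1 summarizes them.

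**Table 1: Comparing the norms.** The third column is under the assumptions of Theorem 1, and the fourth under those of Theorem 3.

| Norm | Instance statistics per layer | IN depth sufficient to simulate depth $L$ | Least depth for the task of Section 5 |
|---|---|---|---|
| BN | $0$ | $2L+O(1)$ | more than $2m$ |
| LN | $2$ | $O(L\log 2C)$ | $\Theta(1+\sqrt{m/\log C})$ |
| GN | $2G$ | $O(L\log(2C/G))$ | $\Theta(1+\sqrt{m/(G\log C)})$ |
| IN | $2C$ | $L$ | at most $2$ |

## 3 Framework of analysis

**Propagation.** We use the layers of [1] with $\phi=\mathrm{ReLU}$. Positions $\alpha$ range over $\Omega=\mathbb Z_H\times\mathbb Z_W$. Starting from an image $z^0=x$ with $C_0$ channels,
$$z^l_c=\phi\big(\gamma^l_c\,\mathrm{Norm}(\omega^l*z^{l-1})_c+\beta^l_c\big),\qquad l=1,\dots,L.$$
Convolutions are periodic, with unit stride and centered $K\times K$ kernels, where $K\ge3$ is odd. Smaller kernels are special cases.

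The output is a position-wise affine function of $z^L$, called the *readout*. Averaging it over positions gives the usual classification head. The *depth* is $L$. The *width* is the largest number of channels in $z^0,\dots,z^L$.

**Norms.** GN standardizes each group of channels over its channels and positions, separately for each image. LN has one group and IN has one group per channel. As in [1], there is no numerical stability constant, and a zero denominator gives the output zero.

BN uses full-batch or frozen statistics. A BN network is thus an unnormalized network with layers $\phi(\omega*z+b)$. PN applies after each ReLU a channel-wise affine map that does not depend on the input.

**Moments.** For $f:\Omega\to\mathbb R$, let $\mu(f)$ and $\sigma(f)$ be the spatial mean and standard deviation. Write
$$f^\circ=f-\mu(f),\qquad \hat f=f^\circ/\sigma(f),\qquad\langle f,g\rangle=\mu(fg).$$
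IN maps each channel $f$ to $\hat f$.

**Definition 1 (standardized and alternating images).** The *standardization* $\bar x$ of a nonconstant image is given by
$$\bar x_c=\frac{x_c^\circ}{C_0^{-1}\sum_{c'}\sigma(x_{c'})}.$$
An image is *alternating* if there are signs $\lambda_1,\lambda_2\in\{\pm1\}$ and reals $\nu_c,v_c$ such that $x_c(i,j)=\nu_c+v_c\lambda_1^i\lambda_2^j$ for all $c,i,j$.

Standardization removes $C_0+1$ numbers and preserves the relative contrast of the channels. The alternating images are the constant images, the one-pixel stripes and the one-pixel checkerboards.

## 4 Simulation with instance-normalized networks

**Theorem 1 (instance-normalized networks simulate the other norms)** [Appendix A]**.** *There is an absolute constant $\kappa$ with the following property. Let $\mathcal D$ be a finite set of non-alternating images. Let $F$ be a network of depth $L\ge1$, width $C$ and kernel size $K$, and let $\delta>0$. In each case below, there is an IN network $N$ of kernel size $K$ and width at most $\kappa C$ such that*
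$$\max_{x\in\mathcal D}\|N(x)-F(\bar x)\|_\infty\le\delta.$$

- *(i) If $F$ is unnormalized or uses BN, depth $2L+\kappa$ suffices.*
- *(ii) In the same case, depth $L+\kappa(H+W)$ also suffices.*
- *(iii) Suppose $F$ uses LN or GN, with or without PN, with at most $g$ channels per group and nonzero denominators on the standardized dataset. Then depth $\kappa L\log_2(2g)$ suffices.*

**Discussion on IN's failure mode.** Every pre-activation of $N$ obeys the constraints of [1, Theorem 2]. Yet each channel of $F$, including any concept detector, is approximated by a fixed affine combination of $O(1)$ channels of $N$. The constraints on single channels do not extend to these combinations. By (ii), even the factor $2$ in depth disappears when $L$ is large compared with $H+W$.

The size of $N$ does not depend on $\mathcal D$ or $\delta$. Its weights do, and in our construction they diverge as $\delta\to0$.

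**Idea of the construction.** A position where a channel is known to vanish can read the subtracted mean directly, since its centered value is minus that mean. The network partitions each image into three nonempty parts and stores each simulated channel as three pieces, one per part. In one layer, the mean of each piece is read on the other two parts. In the next layer, a counterweight placed on one part cancels the subtraction on the part where the ReLU is evaluated.

With three parts, there is always one that differs from both the part being read and the part being evaluated. The network computes the partition from the image itself in constant depth.

We now show that both restrictions on the input are needed.

**Theorem 2 (what instance normalization does lose)** [Appendix B]**.**

- *(i) Every IN network satisfies $N(x)=N(\bar x)$ for all nonconstant $x$.*
- *(ii) Let $H$ be even and $L\ge1$. There are a finite set of standardized alternating two-channel images and an unnormalized network $F$ of depth $L+1$ and width $2$ with the following property. Any IN network, of any depth, that has uniform error below $1/2$ from $F$ on this set has width at least $2^{L-1}$.*

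## 5 Separation from the other norms

Each instance statistic constrains the activations, but it also reaches every position of the image. To measure the benefit, consider the task of marking the pixels whose gray level is unique:
$$\Psi(x)(\alpha)=\mathbf 1\{x(\alpha')\ne x(\alpha)\text{ for all }\alpha'\ne\alpha\}.$$

**Definition 2 (gray-level dataset).** Let $H=2mK$ and $W=4m$. For $\xi=(\xi_0,\dots,\xi_{m-1})\in\{0,1\}^m$, define a one-channel image $x^\xi$ as follows.

- Row $0$ is $(1,2,\dots,4m)$.
- Row $mK$ consists of $m$ blocks of four pixels. Block $i$ is $4i+(1,3,3,3)$ if $\xi_i=1$, and $4i+(2,2,2,4)$ otherwise.
- All other pixels are $0$.

A network *solves the task* if $\|N(x^\xi)-\Psi(x^\xi)\|_\infty<1/2$ for all $\xi$.

The two kinds of block have the same sum and the same sum of squares. All the images therefore share their mean and variance, so standardization loses no information on this dataset.

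**Theorem 3 (fewer groups require more depth)** [Appendix C]**.**

- *(i) An IN network of depth $2$ and width $8m$ computes $\Psi$ exactly on this dataset. Its parameters are bounded by a polynomial in $m$ and $K$.*
- *(ii) A BN network that solves the task has depth greater than $2m$. A GN network with $G$ groups, depth $L$ and width at most $C$ that solves it, with or without PN, satisfies*
$$4GL^2\log_2(64m^2KC)\ge m.$$
- *(iii) There is an absolute constant $\kappa'$ such that, for $G\le m$ and $C\ge\kappa'm^2K$, the least depth of a GN network with $G$ groups and width at most $C$ that solves the task is*
$$\Theta\left(1+\sqrt{\frac{m}{G\log C}}\right).$$
*The implied constants are absolute.*

**Discussion on the number of groups.** For fixed $G$, $L$ and $K$, part (ii) forces width $2^{\Omega(m)}$. This applies in particular to LN+PN and to GN+PN with few groups, the two choices adopted in [1]. That paper ranks IN, GN and LN by how much they change expressivity. Theorems 1 and 3 show that, in our setting and up to the stated overheads, the change caused by IN is a strict gain.

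## 6 Summary and broader impact

For periodic convolutional ReLU networks, the lack of variability in instance statistics costs at most a constant factor in size on standardized non-alternating images. The same statistics provide communication across the image that networks with few groups cannot reproduce cheaply.

An explanation of IN's weaker empirical performance must therefore use something beyond asymptotic network size. Candidates include the discarded brightness and contrast, the size of the weights, numerical precision, constant factors and optimization. We leave open whether the factor $2$ in Theorem 1(i) is necessary at high resolution, and what the overhead is at bounded precision.

## A Proof of Theorem 1

### A.1 Additional notation

**Signals.** A *signal* is a function $\mathcal D\times\Omega\to\mathbb R$. We suppress its dependence on the image. Moments and subsets of $\Omega$ may depend on the image, but network parameters may not. A signal is *nonconstant* if it is nonconstant on every image. For nonconstant $r$, set
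$$\Pi_rf=f^\circ-\langle f,\hat r\rangle\hat r.$$
This is the orthogonal projection onto the complement of $\mathrm{span}(1,r)$.

**Reachability.** A tuple of signals is *reachable* from a tuple $f$ in depth $d$ and width $w$ if it is a limit of outputs $N(f)$. Here $N$ ranges over IN networks of depth $d$, with at most $w$ channels in each layer, whose denominators are all nonzero at $f$. We use four properties.

1. Limits of tuples reachable in a given depth and width are reachable in that depth and width.
2. Constructions of equal depth run in parallel, with their widths added, because IN treats channels separately.
3. Inputs are needed only up to additive constants, even image-dependent ones. A periodic convolution maps constants to constants, which IN removes.
4. Constructions compose, with their depths added. To see this, first fix the second network. Near its exact input it is continuous and has nonzero denominators. Then choose the first network accurately enough, and absorb its readout into the next convolution.

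All constants in $O(\cdot)$ are absolute.

### A.2 Required lemmas

The first lemma uses difference quotients, a standard device in approximation theory [11].

**Lemma 1 (one-layer operations).** *Let $f$ and $r$ be convolutions of the input signals, with $r$ nonconstant. The following are reachable in depth $1$ and width $O(1)$:*

- *(a) $\hat r$ and $\mathbf 1\{\hat r>0\}$;*
- *(b) $\Pi_rf/\sigma(r)$;*
- *(c) $\mathbf 1\{\hat r>0\}\,\Pi_rf/\sigma(r)$, provided that $\hat r$ vanishes nowhere;*
- *(d) $\mathbf 1\{\hat r=0\}\,\phi(f^\circ)/\sigma(r)$ and $\mathbf 1\{\hat r=0\}\,f^\circ/\sigma(r)$.*

*Proof.* Since $\mathcal D\times\Omega$ is finite, we can choose $\tau>0$ smaller than every nonzero value of $|\hat r|$. Let $\psi(y)=\phi(y)-\phi(y-\tau)$. Then $\hat r=\phi(\hat r)-\phi(-\hat r)$ and $\mathbf 1\{\hat r>0\}=\psi(\hat r)/\tau$. This gives (a).

For small $t>0$, the signal $r+tf$ is nonconstant and $\sigma(r+tf)=\sigma(r)+t\langle f,\hat r\rangle+O(t^2)$. Hence
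$$y_t:=\widehat{r+tf}=\hat r+t\,\Pi_rf/\sigma(r)+O(t^2).$$
As $t\downarrow0$, the quotients $(y_t-\hat r)/t$ and $(\phi(y_t)-\phi(\hat r))/t$ converge to the signals in (b) and (c).

For (d), use $(\psi(y_t)-\psi(\hat r))/t$. Where $\hat r\ne0$, the function $\psi$ is constant near $\hat r$, so the limit is zero. Where $\hat r=0$, we have $\Pi_rf=f^\circ$, so the limit is $\phi(f^\circ)/\sigma(r)$. Subtracting the result for $-f$ gives the second signal. ∎

A *frame* consists of the indicators of a partition $\Omega=A_1\cup A_2\cup A_3$ into nonempty sets, together with three signals $r_i$ such that
$$\mu(r_i)=0,\qquad\sigma(r_i)=1,\qquad\{r_i=0\}=A_i.$$
We write $p_i=\mu(\mathbf 1_{A_i})$.

**Lemma 2 (building a frame).** *Suppose a convolution $a$ of the input takes at least three values on every image. Then a frame is reachable in depth $5$ and width $O(1)$.*

*Proof.* Let $M_1=\{\hat a>0\}$ and let $M_2$ be its complement. Both are nonempty. The first layer gives $\hat a$ and both indicators. Lemma 1(a) carries the indicator of any nonempty proper subset through later layers.

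The projection $\Pi_{\mathbf 1_{M_1}}=\Pi_{\mathbf 1_{M_2}}$ subtracts, on each $M_i$, the average over $M_i$. Thus
$$h=\Pi_{\mathbf 1_{M_1}}\hat a/\sigma(\mathbf 1_{M_1})$$
sums to zero on each $M_i$. On no image is it identically zero, since $a$ takes at least three values. The second layer gives $\mathbf 1_{M_1}h$ and $\mathbf 1_{M_2}h$ by Lemma 1(c).

Set
$$A_1=M_1\cap\{h\le0\},\qquad A_2=M_2\cap\{h\le0\},\qquad A_3=\{h>0\}.$$
These sets are nonempty by the two properties of $h$. For $i=1,2$ and small $\eta>0$, the centered signal
$$\eta\big(\mathbf 1_{M_i}-\mu(\mathbf 1_{M_i})\big)-\mathbf 1_{M_i}h$$
is positive exactly on $A_i$. The third layer therefore gives $\mathbf 1_{A_1}$ and $\mathbf 1_{A_2}$, and hence $\mathbf 1_{A_3}$.

For $j\ne i$, the signal $\Pi_{\mathbf 1_{A_i}}\mathbf 1_{A_j}$ vanishes on $A_i$. Elsewhere it equals $\mathbf 1_{A_j}-p_j/(1-p_i)$, which is nonzero because $0<p_j<1-p_i$. The fourth layer gives a positive multiple of this signal, and the fifth standardizes it to give $r_i$. ∎

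From now on, we carry the frame through every layer by Lemma 1(a). By Lemma 1(d), one layer computes
$$\Gamma_if:=\mathbf 1_{A_i}f^\circ,\qquad\text{and hence}\qquad f^\circ=\Gamma_1f+\Gamma_2f+\Gamma_3f.$$
So any signal can be carried, up to an additive constant, using $O(1)$ channels per layer. By property 3, every signal computed earlier remains usable at this cost.

**Lemma 3 (scaling by a standard deviation).** *Given a frame and signals $f,h$, the signal $\sigma(h)f^\circ$ is reachable in depth and width $O(1)$. So is $f^\circ/\sigma(h)$ if $h$ is nonconstant.*

*Proof.* Let $h$ be nonconstant. Lemma 1(b), with $r=\hat h$ and with $r=h$, provides both operators $\Pi_h$ and $\Pi_h/\sigma(h)$.

On each image, $r_1$ and $r_2$ are linearly independent, so at most one $t$ makes $r_1+tr_2$ a multiple of $\hat h$. Choose $t$ outside these finitely many values, and standardize $\Pi_h(r_1+tr_2)$. The result is a centered unit signal $e$ orthogonal to $\hat h$.

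On centered signals, $R=2\Pi_{\hat h-e}-\mathrm{id}$ is the reflection that exchanges $\hat h$ and $e$. It is available from Lemma 1(b), because $\sigma(\hat h-e)=\sqrt2$ on every image.

The signal $f'=f^\circ-\Pi_hf$ is a multiple of $\hat h$. Thus $Rf'$ is a multiple of $e$ and is fixed by $\Pi_h$. It follows that
$$\frac{f^\circ}{\sigma(h)}=\frac{\Pi_hf}{\sigma(h)}+R\,\frac{\Pi_h(Rf')}{\sigma(h)}.$$
The right-hand side uses a bounded number of available operations.

Dividing twice gives $\sigma(h)f^\circ=f^\circ/\sigma\big(r_1/\sigma(h)\big)$. For arbitrary $h$, apply this to $h+\eta r_1$, which is nonconstant for all small $\eta>0$, and let $\eta\to0$. ∎

If a set $P$ is disjoint from $A_i$, then $\Gamma_i\mathbf 1_P=-\mu(\mathbf 1_P)\mathbf 1_{A_i}$. Therefore
$$\mu(\mathbf 1_P)=\sigma(\Gamma_i\mathbf 1_P)/\sigma(\mathbf 1_{A_i}).\tag{1}$$
Given $\mathbf 1_P$, Lemma 3 thus lets us multiply a centered signal by $\mu(\mathbf 1_P)$. In particular, the three signals $p_jr_j$ are reachable in constant depth. We compute them once and carry them with the frame.

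The *pieces* of a signal $s$ are $\mathbf 1_{A_1}s$, $\mathbf 1_{A_2}s$ and $\mathbf 1_{A_3}s$.

**Lemma 4 (restoring the mean).** *Suppose the inputs include a frame and the signals $p_jr_j$. Suppose that a signal $u$ and the pieces of a signal $s$ are convolutions of the inputs, up to additive constants. Let $v=u^\circ+\mu(s)$. Then the pieces of $v$ and of $\phi(v)$ are reachable in depth $2$ and width $O(1)$.*

*Proof.* The first layer computes $u^\circ$. For each $i\ne j$, it also applies Lemma 1(d) with $f=\mathbf 1_{A_i}s$ and $r=p_jr_j$. Since $f$ vanishes on $A_j$ and $\sigma(r)=p_j$, the result is
$$w_{ij}=-\mu(\mathbf 1_{A_i}s)\,\mathbf 1_{A_j}/p_j.$$
This signal is supported on $A_j$ and has mean $-\mu(\mathbf 1_{A_i}s)$.

Fix $k\in\{1,2,3\}$. For each $i$, choose $j(i)\notin\{i,k\}$, and set
$$f_k=u^\circ+\sum_{i=1}^3w_{i,j(i)}.$$
Then $\mu(f_k)=-\mu(s)$, and $f_k=u^\circ$ on $A_k$. Hence $f_k^\circ=v$ on $A_k$. The second layer applies Lemma 1(d) with $f=f_k$ and $r=r_k$. It gives $\mathbf 1_{A_k}v$ and $\mathbf 1_{A_k}\phi(v)$. ∎

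**Lemma 5 (recovering the input).** *If no image of $\mathcal D$ is alternating, then a frame and the pieces of all the $\bar x_c$ are reachable from $x$ in depth $O(1)$ and width $O(C_0)$.*

*Proof.* Let $V_x$ be the linear space of all $(\omega*x)^\circ$, where $\omega$ is a $3\times3$ kernel with one output channel. Since $x$ is nonconstant, $\dim V_x\ge1$.

Suppose $\dim V_x=1$. Then some channel $\chi=x_c^\circ$ spans $V_x$. Its horizontal and vertical shifts lie in $V_x$ and have the same norm, so each equals $\pm\chi$. Every centered channel is a multiple of $\chi$, so $x$ is alternating. Thus $\dim V_x\ge2$ for all $x\in\mathcal D$.

Each image therefore has at least three distinct $3\times3$ patches, since two would give $\dim V_x\le1$. Choose $\omega$ outside finitely many hyperplanes, so that $a=\omega*x$ takes at least three values on every image. For a second kernel $\omega'$, set
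$$d_0=\omega'*x,\qquad d_c=d_0+x_c\quad(1\le c\le C_0).$$
For each image and each $c\ge0$, the kernels $\omega'$ with $d_c^\circ\in\mathbb Ra^\circ$ form a proper affine subspace, because $\dim V_x\ge2$. Choose $\omega'$ outside all of them.

Apply Lemma 2 to $a$. In parallel, compute and carry $\hat a$, $\hat d_c$ and $\widehat{a+d_c}$ by Lemma 1(a). The last of these makes the operator $\Pi=\Pi_{a+d_c}$ available. We have
$$0=\Pi(a+d_c)=\sigma(a)\,\Pi\hat a+\sigma(d_c)\,\Pi\hat d_c.$$
Also $\Pi\hat d_c\ne0$, since $a^\circ$ and $d_c^\circ$ are linearly independent. Consequently
$$\frac{d_c^\circ}{\sigma(a)}=\frac{\sigma(\Pi\hat a)}{\sigma(\Pi\hat d_c)}\,\hat d_c,$$
which is reachable by Lemma 3. Subtracting the case $c=0$ gives $x'_c=x_c^\circ/\sigma(a)$.

Lemma 3 next gives $h=C_0^{-1}\sum_c\sigma(x'_c)\,r_1$, which is nonconstant, and then $\bar x_c=x'_c/\sigma(h)$. Since $\bar x_c$ is centered, its pieces are the $\Gamma_i\bar x_c$. ∎

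### A.3 Proof of Theorem 1

**Case (i).** Start with Lemma 5 and compute the signals $p_jr_j$. Suppose the pieces of all channels $z_{c'}$ of some layer of $F$ have been reached. The next layer is $\phi(u_c)$, where $u_c=(\omega*z)_c+b_c$. Let $\bar\omega_{cc'}$ be the sum of the kernel entries from channel $c'$ to channel $c$, and set
$$s_c=\sum_{c'}\bar\omega_{cc'}z_{c'}+b_c.$$
Periodicity gives
$$\mu(s_c)=\mu(u_c).\tag{2}$$
The pieces of $s_c$ are linear combinations of the pieces of $z$ and the indicators $\mathbf 1_{A_i}$. By (2) and Lemma 4, the pieces of all the $\phi(u_c)$ are reachable in two layers of width $O(C)$.

After $L$ such steps, the readout sums the pieces and applies the readout of $F$. The total depth is $2L+O(1)$.

**Case (ii).** We first construct a finer partition. Use the nearest-neighbor graph on $\Omega$, and define
$$t(\alpha)=\begin{cases}\mathrm{dist}(\alpha,A_1),&\alpha\notin A_1,\\1-\mathrm{dist}(\alpha,\Omega\setminus A_1),&\alpha\in A_1.\end{cases}$$
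Every position has a neighbor where $t$ has the opposite parity: take one step along a shortest path to the other side.

Classify positions by their part $A_i$, by the parity of $t$, and by the first of the four directions that leads to such a neighbor. This gives $24$ cells $Q$, some possibly empty. Each has a fixed unit offset $o_Q$ with $(Q+o_Q)\cap Q=\emptyset$.

An unnormalized network of width $O(1)$ and depth $O(H+W)$ computes all the $\mathbf 1_Q$ from the $\mathbf 1_{A_i}$, as follows.

- It repeatedly dilates $A_1$ and its complement. One dilation is $\phi(y)-\phi(y-1)$, where $y$ sums the indicator over a position and its four neighbors.
- Differences of successive dilations are the level sets of $t$. A running sum over every second level gives the parity.
- A bounded number of Boolean operations on shifted indicators gives the cells.

By the induction in case (i), these indicators are reachable in depth $O(H+W)$. We carry $\bar x$ alongside.

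For a cell $Q$ with part $A_i$, choose $j\ne i$ and let $P=\Omega\setminus(Q\cup A_j)$. This set contains the third part, so it is nonempty. The signal
$$r_Q=\mu(\mathbf 1_P)\mathbf 1_{A_j}-p_j\mathbf 1_P=\mu(\mathbf 1_P)\mathbf 1_{A_j}^\circ-p_j\mathbf 1_P^\circ$$
is centered and vanishes exactly on $Q$. By (1) and Lemmas 1 and 3, $\hat r_Q$ is reachable in constant additional depth. We carry all the $\mathbf 1_Q$ and $\hat r_Q$. Lemma 1(d) then gives the signals $\mathbf 1_Q\bar x_c$.

Now suppose all the $\mathbf 1_Qz_{c'}$ have been reached for some layer of $F$. With $u_c,s_c$ as in case (i), let
$$f_Q=u_c-\mathbf 1_{\Omega\setminus Q}\,s_c-(\mathbf 1_Qs_c)(\,\cdot-o_Q).$$
This is a $K\times K$ convolution of available signals. It has mean zero by (2). It equals $u_c$ on $Q$, because its last term is supported on $Q+o_Q$.

Lemma 1(d) with $r=\hat r_Q$ therefore gives $\mathbf 1_Q\phi(u_c)$ in a single layer. The total depth is $L+O(H+W)$ and the width is $O(C)$.

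**Case (iii).** We again maintain the three pieces of each channel. Define $u_c,s_c$ as in case (i), and consider a group $\mathcal G$ of $F$. Its centered channels are
$$v_c=u_c^\circ+\mu\Big(s_c-\frac1{|\mathcal G|}\sum_{c'\in\mathcal G}s_{c'}\Big).$$
Lemma 4 gives their pieces. The denominator $\Sigma>0$ of the group satisfies
$$|\mathcal G|\,\Sigma^2=\sum_{c\in\mathcal G}\big(\sigma(v_c)^2+\mu(v_c)^2\big).$$

Represent an image-dependent number $t\ge0$ by the signal $tr_1$. Lemma 3 gives the representation of $\sigma(v_c)$. Lemma 4 with $u=0$ and $s=v_c$ gives $\mu(v_c)\mathbf 1_{A_1}$, whose standard deviation is $|\mu(v_c)|\,\sigma(\mathbf 1_{A_1})$. Lemma 3 then gives the representation of $|\mu(v_c)|$.

Let $e$ be the standardization of $\Pi_{r_1}r_2$, a centered unit signal orthogonal to $r_1$. The identities
$$t'e=\sigma(t'r_1)\,e,\qquad\sqrt{t^2+t'^2}\;r_1=\sigma(tr_1+t'e)\,r_1$$
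combine two represented numbers in constant depth and width. A binary tree of these operations gives $\Sigma r_1$ in depth $O(\log 2g)$ and width $O(|\mathcal G|)$.

Lemma 3 now gives the pieces of $v_c/\Sigma$, up to additive constants. Lemma 4 with $u=s=\gamma_cv_c/\Sigma+\beta_c$ gives the pieces of the next activation. The fixed affine map of PN, if present, is a linear operation on these pieces and the $\mathbf 1_{A_i}$. Running the groups in parallel and repeating for $L$ layers proves the claim. ∎

## B Proof of Theorem 2

**Part (i).** Replacing $x$ by $\bar x$ shifts each first-layer convolution by a constant and multiplies it by a positive number. IN removes both changes.

**Part (ii).** Let $\chi(i,j)=(-1)^i$ and $x^t=(t\chi,(2-t)\chi)$ for $t\in[0,1]$. These images are standardized and alternating. Take the dataset with $t=k2^{-L}$, $0\le k\le2^L$.

The first layer of $F$ computes $t=\phi(x^t_1)+\phi(-x^t_1)$. As in [12], each of the next $L$ layers applies the tent map $t\mapsto2\phi(t)-4\phi(t-1/2)$. The output at $t=k2^{-L}$ is $k\bmod2$.

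In an IN network of width $C$, each first-layer convolution equals $\ell_c(t)\chi$ for an affine function $\ell_c$. Its normalization is $\mathrm{sign}(\ell_c(t))\chi$, with $\mathrm{sign}(0)=0$. The network output is therefore constant on any interval that avoids the at most $C$ roots of the nonzero functions $\ell_c$.

Error below $1/2$ forces a root in each of the $2^L$ intervals $[k2^{-L},(k+1)2^{-L}]$. A root lies in at most two of them, so $C\ge2^{L-1}$. ∎

## C Proof of Theorem 3

Write $n=HW=8m^2K$ and $h_j=\mathbf 1\{x=j\}$ for $1\le j\le4m$. In $x^\xi$, the levels $4i+1$ and $4i+3$ are unique exactly when $\xi_i=0$. The levels $4i+2$ and $4i+4$ are unique exactly when $\xi_i=1$. Level $0$ is never unique.

### C.1 The instance-normalized network

Since $\mu(x)$ and $\sigma(x)$ are constant on the dataset, the first layer can compute $\phi(x-j)$ for $0\le j\le4m+1$. It uses $\gamma=\sigma(x)$ and $\beta=\mu(x)-j$. On integer values,
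$$h_j=\phi(x-j+1)-2\phi(x-j)+\phi(x-j-1).$$

The second layer normalizes the $h_j$, which are nonconstant. If level $j$ occurs $k$ times, then $\hat h_j=\sqrt{n/k-1}$ on that level, and $\hat h_j<0$ elsewhere. With $t_1=\sqrt{n-1}$ and $t_2=\sqrt{n/2-1}$, we get
$$\Psi(x)=\sum_{j=1}^{4m}\frac{\phi(\hat h_j-t_2)-\phi(\hat h_j-t_1)}{t_1-t_2}.$$
The width is $\max(4m+2,8m)=8m$, and all parameters are polynomially bounded. This proves (i).

### C.2 The lower bound

In a BN network of depth $L\le2m$, the output on row $0$ depends only on rows within distance $L(K-1)/2<mK$. It is therefore independent of $\xi$, and the network does not solve the task.

For GN, we use the layer-by-layer counting method of [13, 14]. Here the variables are the normalization statistics, and the weights are fixed. We need the following published bound.

**Lemma 6 ([13, Lemma 1]; also stated in [14]).** *Let $q_1,\dots,q_U$ be real polynomials of degree at most $d\ge1$ in $S\le U$ variables. The vector $(\mathbf 1\{q_i(\theta)>0\})_{i\le U}$ takes at most $2(2\mathrm eUd/S)^S$ values on $\mathbb R^S$.*

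The inequality in (ii) is immediate if $L>m$, so assume $L\le m$. Fix a network that solves the task. Replace the mean and the reciprocal standard deviation of each group in each layer by free variables. This defines a function $F_\theta(x)$, where $\theta\in\mathbb R^S$ and $S=2GL$. The true output on $x^\xi$ is $F_{\theta(\xi)}(x^\xi)$ for some $\theta(\xi)$. A zero denominator corresponds to setting the reciprocal to $0$.

For fixed $\theta$, the function $F_\theta$ is an ordinary convolutional network. As above, its output on row $0$ does not depend on row $mK$. Hence, on row $0$,
$$F_{\theta(\xi)}(x^\xi)=F_{\theta(\xi)}(x^{\mathbf 0}).$$
Let $\alpha_i$ be the position of level $4i+1$ in row $0$. We have $\Psi(x^\xi)(\alpha_i)=1-\xi_i$. The $m$ functions $\theta\mapsto F_\theta(x^{\mathbf 0})(\alpha_i)-1/2$ must therefore realize all $2^m$ sign patterns.

Let $U=Cn$, which bounds the number of pre-activations in a layer. Since $C\ge G$ and $L\le m$, we have $U\ge\max(S,m)$.

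Consider a set of values of $\theta$ on which the ReLU activation patterns of layers $1,\dots,l-1$ are fixed, for the input $x^{\mathbf 0}$. On this set, the pre-activations of layer $l$ are polynomials in $\theta$ of degree at most $l+1$. Indeed, each normalization subtracts one variable and multiplies by another, and all other operations, including PN, are affine there.

By Lemma 6, padding with zero polynomials if needed, layer $l$ splits each such set into at most
$$2\Big(\frac{2\mathrm eU(L+1)}S\Big)^S\le2(2\mathrm eU)^S\le(8U)^S$$
sets. Here we used $S\ge L+1\ge2$. The same bound applies once more to the signs of the $m$ outputs. Thus $2^m\le(8U)^{S(L+1)}$, and
$$m\le2GL(L+1)\log_2(8Cn)\le4GL^2\log_2(64m^2KC).$$
This proves (ii). When $C\ge64m^2K$, it gives $L\ge\sqrt{m/(8G\log_2C)}$. Together with $L\ge1$, this is the lower bound in (iii).

### C.3 The matching upper bound

**Two uses of a GN layer.** Suppose the previous layer has a constant channel. Let $u_1,\dots,u_{g-4}$ and $f$ be affine functions of its channels. Feed a group of size $g$ with
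$$u_1,\ \dots,\ u_{g-4},\qquad0,\qquad M,\qquad-M,\qquad gf-\sum_ju_j.$$
The group mean is $\mu(f)$, and the group variance is $2M^2/g+O(1)$ as $M\to\infty$. With $\gamma=M\sqrt{2/g}$, the first $g-3$ scaled channels tend to $u_j-\mu(f)$ and $-\mu(f)$. Give the last three channels $\gamma=0$ and $\beta=1$, so that they supply the next constant channel.

Such a layer can be used in two ways.

- With $f=0$ and $\beta=0$, it is in the limit an ordinary ReLU layer.
- With $\beta$ large, the ReLUs act as the identity on the finite dataset. The layer then passes on all the $u_j$ and makes $\mu(f)$ available at every position. With $G$ groups, it broadcasts $G$ spatial means.

These limits compose by the continuity argument of Appendix A.1.

**The network.** Fix integers $k,q\ge1$ with $Gk^2q\ge m$. In the first layer, let every convolution output equal $x$. All group statistics are then constant on the dataset. As in C.1, this layer provides the $h_j$, and also a constant channel.

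Split the bits of $\xi$ into at most $\min(m,Gk)$ words of at most $kq$ bits each. Read each word as a binary fraction $w\in[0,1)$. Since
$$\xi_i=n\,\mu(h_{4i+1})-1,$$
each word is the spatial mean of an affine combination of the $h_j$. So $k$ layers broadcast all the words.

We then extract $q$ bits per layer from every word, as in [14]. On the finite set of possible values of $w$, each indicator $\mathbf 1\{w\ge j2^{-q}\}$ is a linear combination of two ReLUs. The leading $q$ bits and the remainder $2^qw-\lfloor2^qw\rfloor$ are affine combinations of these indicators and $w$. Hence $k$ ordinary layers, with $O(2^q)$ channels per word, recover all of $\xi$ at every position. Carrying the $h_j$ and the extracted bits takes $O(m)$ further channels.

Finally, let $\zeta_j$ indicate that level $j$ is unique. Each $\zeta_j$ is some $\xi_i$ or $1-\xi_i$. One more layer gives
$$\Psi=\sum_j\phi(h_j+\zeta_j-1).$$

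The depth is $2k+2$. Spreading the channels evenly over the $G\le m$ groups gives width at most $\kappa_0m2^q$, for an absolute constant $\kappa_0$.

Take $\kappa'=\max(64,\kappa_0^2)$, $q=\lfloor\frac12\log_2C\rfloor$ and $k=\lceil\sqrt{m/(Gq)}\,\rceil$. For $C\ge\kappa'm^2K$, the width is at most $\kappa_0m\sqrt C\le C$, and the depth is $O\big(1+\sqrt{m/(G\log C)}\big)$. This completes the proof of (iii). ∎
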